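# Exact Rates and a Necessary and Sufficient Condition for the CLT in Budget-Constrained Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the average of the replications that a Monte Carlo algorithm completes within a time budget $c$. We assume only that the output is integrable and that the generation time is positive and finite; the two may be arbitrarily dependent. At every budget, we determine the mean absolute error, on the event that some replication is completed, up to absolute constants. Whether a given regularly varying rate of negative index is attained in probability turns out to depend only on the two marginal laws. We also prove that a central limit theorem (CLT) with deterministic scaling holds if and only if the truncated mean of the generation time and the truncated variance of the output are both slowly varying. For the coupled-sum debiased multi-level Monte Carlo (MLMC) estimator, with cost doubling at each level and an exact strong order of at most $1/2$, we find the best rate over all randomization distributions. At order $1/2$ this rate is $c^{-1/2}\log c$. It is attained, but never with finite variance.

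**Keywords** Monte Carlo estimator efficiency · Subcanonical convergence rates · Central limit theorems · Infinite mean generation time · Infinite variance

## 1 Introduction

A Monte Carlo algorithm for $z=E(X)$ produces independent and identically distributed (iid) copies $(X_i,\tau_i)$ of a pair $(X,\tau)$, in which $\tau$ is the time spent on generating $X$. Put $T_n=\tau_1+\cdots+\tau_n$ and $\bar X_n=n^{-1}(X_1+\cdots+X_n)$. A budget $c$ buys $N(c)=\max\{n\ge0:T_n\le c\}$ replications, and the estimator is $\bar X_{N(c)}$. If $E(\tau)$ and $\mathrm{Var}(X)$ are finite, then

$$c^{1/2}(\bar X_{N(c)}-z)\Rightarrow\sqrt{E(\tau)\mathrm{Var}(X)}\,N(0,1).\tag{1}$$

This limit is the usual basis for ranking algorithms; see [10].

Debiased MLMC [19] often has $E(\tau)=\infty$, and Zheng, Blanchet and Glynn [20] found substitutes for (1) in that case. Their Theorem 1 gives a normal limit when $\mathrm{Var}(X)<\infty$ and $P(\tau>x)=ax^{-1}(\log x)^\gamma(\log\log x)^\delta$ for large $x$. Their Theorem 2 gives a mixed normal limit when the tail of $\tau$ is Pareto with index below one, and their Theorem 3 allows $X$ to have stable tails. Each rate is read off from a limit law, so the tails must be regular. In MLMC, this forces the simulator to delay the completion of each replication artificially.

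In this paper, we find the exact rate with no tail hypothesis on either variable. We also replace the hypotheses of Theorem 1 of [20] by a necessary and sufficient condition. The cost enters through

$$r(c)=E\min(\tau,c),\qquad u(c)=c/r(c),$$

and $u(c)$ acts as an effective sample size. For the Euler scheme, our results remove the factor $(\log\log c)^{\delta/2}$, $\delta>1$, from the best rate in [20]. They also show that no randomization does better, provided that the strong order is exactly $1/2$.

The closest related results that we know concern regenerative processes and stopped sums. Chen [4, 5] finds orders of magnitude for additive functionals of Harris chains without regular variation, under first or second moment conditions. Höpfner and Löcherbach [12] characterize weak convergence for square integrable martingales of such processes. Berry–Esseen bounds [11] and upper bounds on the expected error [2] are available when the cycle length has more than two moments, or a finite mean, respectively. Klass [14] gives two-sided bounds for the *maximum* of a stopped random walk. We need lower bounds for the terminal average, where cancellation has to be excluded, and we allow infinite variance.

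Stopping at a budget introduces a bias, which can be computed exactly because the completed replications are exchangeable. This observation is due to Pathak [18] and to Glynn and Heidelberger [9], and we use it throughout. In our generality the bias cannot be neglected: it is one of the two terms in the exact rate.

Section 2 contains the two-sided error bound (Theorem 1), the reduction to the marginal laws (Theorem 2), and the characterization of the CLT (Theorem 3). Section 3 optimizes the randomization in debiased MLMC (Theorem 4). Section 4 shows that the limit law in Theorem 3(b) of [20] is incorrect without a further assumption on the dependence between $X$ and $\tau$. We do not classify the limit laws that have infinite variance.

## 2 The Key Theorems for a General Pair $(X,\tau)$

Our standing assumption is the following.

**A1.** $E|X|<\infty$ and $P(0<\tau<\infty)=1$.

Put $Y=X-z$. We write $N$ and $u$ for $N(c)$ and $u(c)$, and $E(V;A)$ for $E(VI(A))$. If $V$ is a function of $(X,\tau)$, then $V_i$ is its value at the $i$th pair and $\bar V_n$ is the corresponding average. Averages over no terms are set to zero. The letter $C$ denotes absolute constants, and $f\asymp g$ means that $f/g$ is bounded away from zero and infinity.

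**Lemma 1** *The function $u$ is continuous and nondecreasing, $u\ge1$, $u(c)\to\infty$, and $u(\lambda c)\le\lambda u(c)$ for $\lambda\ge1$. Moreover,*

$$P(T_n>c)\le n/u,\qquad E(N+1)\le2u,\tag{2}$$

*and, for every integrable function $V$ of $(X,\tau)$,*

$$E(\bar V_N;N\ge1)=E(V;\tau\le c).\tag{3}$$

*Proof* The first assertions follow from $1/u(c)=E\min(\tau/c,1)$ and the monotonicity of $r$. If $T_n>c$, then $\sum_{i\le n}\min(\tau_i,c)\ge c$, so Markov's inequality gives the first bound in (2). The second, which is Erickson's [6], follows from Wald's identity:

$$r(c)E(N+1)=E\sum_{i\le N+1}\min(\tau_i,c)\le2c.$$

Finally, $\{N=j\}$ is invariant under permutations of the first $j$ pairs. Hence $E(\bar V_j;N=j)=E(V_1;N=j)$, and summing over $j\ge1$ gives (3). □

By (2), both $N/u$ and $u/N$ are bounded in probability as $c\to\infty$.

To measure variability without assuming a finite variance, we use the $K$-functional

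$$\Psi_t(V)=\inf\{t^{-1/2}\|V'\|_2+\|V''\|_1:\ V=V'+V''\},\qquad t\ge1.$$

Conditional expectation contracts both norms, so $V'$ and $V''$ may be taken to be functions of $(X,\tau)$ when $V$ is. It is immediate from the definition that $\Psi_t(V)$ is monotone in $|V|$, that $\Psi_1(V)=E|V|$, and that

$$\Psi_t(V)\le\Psi_s(V)\le(t/s)^{1/2}\Psi_t(V)\qquad(s\le t),\tag{4}$$

$$|E(Vg)|\le\Psi_t(V)\qquad\text{if }|g|\le1\text{ and }E(g^2)\le1/t.\tag{5}$$

The next lemma is a form of a classical estimate; see Klass [13]. We include its short proof.

**Lemma 2** *If $E(V)=0$, then $\frac1{48}\Psi_n(V)\le E|\bar V_n|\le2\Psi_n(V)$.*

*Proof* For the upper bound, center $V'$ and $V''$ separately. For the lower bound, let $Q=(\sum_{i\le n}V_i^2)^{1/2}$ and $b=4E(Q)$, which we may assume positive. Symmetrization and Khintchine's inequality give $b\le16nE|\bar V_n|$.

Since $P(Q\le b)\ge3/4$, we have $(Ee^{-V^2/b^2})^n\ge3/(4e)$, and so $nE\min(1,V^2/b^2)\le4$. Considering the events on which exactly one $|V_i|$ exceeds $b$, we also get

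$$b/4\ge E\max_{i\le n}|V_i|\ge\tfrac34\,nE(|V|;|V|>b).$$

The choice $V'=VI(|V|\le b)$ now yields $\Psi_n(V)\le3b/n$. □

Define

$$e(c)=E(|\bar X_{N(c)}-z|;N(c)\ge1),\qquad B(c)=E(X-z;\tau>c).$$

**Theorem 1** *There is an absolute constant $C$ such that, for every pair satisfying A1 and every $c>0$,*

$$C^{-1}e(c)\ \le\ |B(c)|+\Psi_{u(c)}\big((X-z)I(\tau\le c)\big)\ \le\ C\,e(c).$$

*Proof* We first bound $e(c)$ from below. By (3), $E(\bar Y_N;N\ge1)=-B(c)$, so $|B(c)|\le e(c)$.

Let $V$ equal $Y$ on $\{\tau\le c\}$ and $E(Y\mid\tau>c)$ on $\{\tau>c\}$. Then $E(V)=0$. Every completed replication has $V_i=Y_i$, so

$$E|\bar V_{N\vee1}|=e(c)+|B(c)|\le2e(c).$$

Fix $n$ and put $\psi=\mathrm{sign}(\bar V_n)I(T_n>c)$. This is a symmetric function of the first $n$ pairs, and it vanishes unless $N<n$. For $0\le j<n$, permuting the first $j$ pairs shows that $E(\bar V_{j\vee1}\psi;N=j)=E(V_1\psi;N=j)$. Summing over $j$, and then permuting all $n$ pairs, we find that

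$$E(\bar V_{N\vee1}\psi)=E(V_1\psi)=E(\bar V_n\psi)=E(|\bar V_n|;T_n>c).$$

Consequently,

$$E(|\bar V_n|;T_n>c)\le2e(c).\tag{6}$$

Now take $m=\lceil8u\rceil$ and $n=2m\le18u$, and write $S_j=j\bar V_j$. By (2), $P(T_m\le c)\le1/4$. If $T_n\le c$, then each half of the sample costs at most $c$. The halves are independent, so

$$E(|S_n|;T_n\le c)\le2E|S_m|\,P(T_m\le c)\le\tfrac12E|S_n|.$$

Together with (6), this gives $E|\bar V_n|\le4e(c)$. By (4) and Lemma 2,

$$\Psi_u(YI(\tau\le c))\le\Psi_u(V)\le\sqrt{18}\,\Psi_n(V)\le Ce(c).$$

For the upper bound on $e(c)$, let $YI(\tau\le c)=V'+V''$ and $s=\|V'\|_2<\infty$. The event $A=\{\tau>c/3\}$ has probability at most $3/u$. Set

$$H=(V'-E(V'\mid A^c))I(A^c),\qquad G=YI(\tau\le c)-H,$$

with $H=0$ if $P(A^c)=0$. Then $H$ is centered, vanishes on $A$, and satisfies $\|H\|_2\le s$.

Put $w=\|V''\|_1+s\sqrt{3/u}$, so that $\|V''+V'I(A)\|_1\le w$. The remaining part of $G$ is $E(V'\mid A^c)I(A^c)$, and its $L^1$ norm is $|E(V';A^c)|\le|B(c)|+w$. Applying (3) to $|G|$ gives

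$$E(|\bar G_N|;N\ge1)\le|B(c)|+2w.\tag{7}$$

It remains to treat $H$. Let $H_n^*=\max_{j\le n}|H_1+\cdots+H_j|$. Doob's inequality gives $\|H_n^*\|_2\le2s\sqrt n$. We claim that

$$E(H_n^*;T_n>c)\le12s\,n^{3/2}/u.\tag{8}$$

On $\{\tau_i>c/3\}$ we have $H_i=0$, and the other summands are independent of this event. The union of these events over $i\le n$ therefore contributes at most $n(3/u)\,2s\sqrt n$.

Suppose instead that $T_n>c$ and that no $\tau_i$, $i\le n$, exceeds $c/3$. The first partial sum of the costs above $c/3$ is then at most $2c/3$, so the later costs add up to more than $c/3$. By the strong Markov property and Lemma 1, this has probability at most $P(T_n>c/3)^2\le(3n/u)^2$. The Cauchy–Schwarz inequality bounds its contribution by $2s\sqrt n\,(3n/u)$, and (8) follows.

On $\{n/2\le N<n\}$ we have $T_n>c$ and $|\bar H_N|\le2H_n^*/n$. Hence

$$E(|\bar H_N|;N\ge1)\le s\sum_{n=2,4,8,\ldots}\min\Big(\frac{24\sqrt n}{u},\frac4{\sqrt n}\Big)\le\frac{Cs}{\sqrt u}.$$

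Since $\bar Y_N=\bar G_N+\bar H_N$, we finish by adding (7) and taking the infimum over all decompositions. □

*Remark 1* If $0<\mathrm{Var}(X)<\infty$, then Theorem 1, (4) and (5) show that $e(c)\asymp(r(c)/c)^{1/2}$ as $c\to\infty$, for every cost distribution. This contains the rates in (1) and in Theorems 1 and 2 of [20]. In general, the indicator in Theorem 1 cannot be dropped. If $Y$ vanishes on $\{\tau\le c\}$, then $e(c)=0$, however large $Y$ is elsewhere.

Large outputs can thus be hidden at one budget, but they come into view at later ones. The next theorem makes this precise. It uses two inequalities for the partial sums $S_j$ of iid variables $V_j$:

$$P\big(\max_{j\le n}|S_j|>x\big)\le9P(|S_n|>x/30),\tag{9}$$

$$E|S_n|\le8E\max_{j\le n}|V_j|+8x\qquad\text{if }P\big(\max_{j\le n}|S_j|>x\big)\le1/8.\tag{10}$$

The first is due to Montgomery-Smith [17]. The second is Hoffmann-Jørgensen's inequality; see Proposition 6.8 of [15].

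**Theorem 2** *Assume A1, and let $\varepsilon(c)>0$ be regularly varying with index $-\gamma<0$. As $c\to\infty$, the following are equivalent:*

*(i) $\bar X_{N(c)}-z=O_P(\varepsilon(c))$;*

*(ii) $e(c)=O(\varepsilon(c))$;*

*(iii) $\Psi_{u(c)}(X-z)=O(\varepsilon(c))$.*

*The same is true with $o$ in place of $O$ throughout.*

By Lemma 2 and (4), condition (iii) says that the ordinary average of $\lceil u(c)\rceil$ copies of $X$ has mean absolute error $O(\varepsilon(c))$. It does not involve the dependence between $X$ and $\tau$.

*Proof* Since $P(\tau>c)\le1/u$, (5) gives $|B(c)|\le\Psi_u(Y)$. Thus (iii) implies (ii) by Theorem 1. Markov's inequality and $P(N=0)\to0$ show that (ii) implies (i).

For the remaining implication, set $\delta=10^{-3}$ and $\eta=\delta^2$, and suppose that

$$\limsup_{s\to\infty}P(|\bar Y_{N(s)}|>K\varepsilon(s))\le\eta.$$

We show that $\limsup\Psi_{u(c)}(Y)/\varepsilon(c)\le C_\gamma K$, where $C_\gamma$ depends only on $\gamma$. This covers both versions of the theorem.

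Put $x=x(c)=2K\eta^{-\gamma}\varepsilon(c)$. The uniform convergence theorem for regularly varying functions gives $x\ge K\varepsilon(s)$ on $[\eta c,2c]$ for large $c$. If $T_n\le c$, then $N(s)=n$ on a subinterval of $[0,2c]$ of length at least $\min(\tau_{n+1},c)$. Because $\tau_{n+1}$ is independent of the first $n$ pairs,

$$\frac1u\sum_{n\ge1}P(|\bar Y_n|>x,\,T_n\le c)\le\frac1c\int_0^{2c}P(|\bar Y_{N(s)}|>x)\,ds\le4\eta$$

for large $c$. The interval $[\delta u,2\delta u]$ contains at least $\delta u/2$ integers. For one of them, say $n$, the summand is at most $8\delta$. Then $P(|\bar Y_n|>x)\le10\delta$ by (2).

Let $S_j=j\bar Y_j$ and $b(c)=2u(c)x(c)$. By (9),

$$P\big(\max_{j\le n}|S_j|>b(c)/2\big)\le90\delta\le1/8.\tag{11}$$

In particular $P(\max_{j\le n}|Y_j|>b(c))\le1/8$. Therefore $P(|Y|>b(c))\le1/(\delta u(c))$ for all large $c$.

Apply this bound at the budgets $2^kc$. Almost surely, $|Y|\le b(2^kc)$ for some $k$. Splitting according to the first such $k$, and using $u(2s)\le2u(s)$, we get

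$$E(|Y|;|Y|>b(c))\le\sum_{k\ge0}b(2^{k+1}c)P(|Y|>b(2^kc))\le\frac4\delta\sum_{k\ge1}x(2^kc)\le C_\gamma K\varepsilon(c).$$

Now (10) and (11) yield

$$E|\bar Y_n|\le\frac{12b(c)}n+8E(|Y|;|Y|>b(c))\le C_\gamma K\varepsilon(c),$$

with a larger $C_\gamma$. Since $n\le u$, (4) and Lemma 2 give $\Psi_u(Y)\le48E|\bar Y_n|$, which completes the proof. □

We now come to the CLT. Define $\ell(x)=E(Y^2;|Y|\le x)$, and recall the following classical facts for nondegenerate $X$; see Chaps. VII, IX and XVII of [7]. If affinely normalized sums of the $X_i$ converge to a nondegenerate law with finite variance, then that law is normal and $\ell$ is slowly varying. Conversely, if $\ell$ is slowly varying, there is a function $d$, regularly varying of index $1/2$, such that $d(t)^2\sim t\ell(d(t))$ and

$$\frac{n\bar Y_n}{d(n)}\Rightarrow N(0,1),\qquad\frac1{d(n)^2}\sum_{i\le n}Y_i^2\Rightarrow1.\tag{12}$$

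Let $\hat\sigma(c)$ be the sample standard deviation of $X_1,\ldots,X_{N(c)}$.

**Theorem 3** *Assume A1, with $X$ nondegenerate. The following are equivalent:*

*(i) $a(c)(\bar X_{N(c)}-z)\Rightarrow N(0,1)$ for some deterministic $a(c)>0$;*

*(ii) $a(c)(\bar X_{N(c)}-z)$ converges weakly to a nondegenerate law with finite variance, for some deterministic $a(c)>0$;*

*(iii) $r$ and $\ell$ are both slowly varying.*

*When these conditions hold, the limit in (ii) is normal, (i) holds with $a(c)=u(c)/d(u(c))$, and*

$$\sqrt{N(c)}\,(\bar X_{N(c)}-z)/\hat\sigma(c)\Rightarrow N(0,1).\tag{13}$$

*Proof* Write $Z_i=a(c)Y_i$ and $S_n=Z_1+\cdots+Z_n$. The inequalities $r(2c)-r(c)\le cP(\tau>c)\le2(r(c)-r(c/2))$ show that $r$ is slowly varying if and only if

$$u(c)P(\tau>c)\to0.\tag{14}$$

*Step 1: (ii) implies (14).* Let $\Xi$ be the limit in (ii). Suppose that $uP(\tau>c)\ge\kappa>0$ along a sequence of budgets tending to infinity. All limits in this step are taken along that sequence. Put

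$$q_n=E\big(\min(S_n^2/u^2,1);\,T_n\le c\big).$$

The event $\{T_n\le c,\ \tau_{n+1}>c\}$ is contained in $\{N=n\}$. Fix $\delta\in(0,1)$. For $n\ge\delta^2u$ we have $\min(\bar Z_n^2,\delta^{-4})\ge(u/n)^2\min(S_n^2/u^2,1)$. Hence, for large $c$,

$$\kappa\sum_{\delta^2u\le n\le\delta u}\frac1n\cdot\frac{uq_n}n\ \le\ E\min(\bar Z_N^2,\delta^{-4})\ \le\ E(\Xi^2)+1.$$

The sum of $1/n$ over this range tends to $\log(1/\delta)$. Letting $\delta$ decrease slowly to zero, we obtain integers $n=n(c)\ge1$ with

$$n/u\to0,\qquad uq_n/n\to0.\tag{15}$$

Divide the replications into consecutive blocks of length $n$, and let $U_j$ be the sum of the $Z_i$ in block $j$. Put $U_j'=U_j$ if that block costs at most $c$ and $|U_j|\le u$, and put $U_j'=0$ otherwise. The $U_j'$ are iid with second moment at most $u^2q_n$. Their mean $\mu$ therefore satisfies $\mu=o(u)$.

Fix $K$ and let $J=\lceil Ku/n\rceil$, so that $Jq_n\to0$ by (15). With probability at least $1-Jq_n$, every block among the first $J$ that costs at most $c$ has $U_j'=U_j$. Kolmogorov's inequality gives

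$$\max_{k\le J}\Big|\sum_{j\le k}U_j'-k\mu\Big|=o_P(u).$$

Each completed block costs at most $c$, and $P(N>Ku)\le2/K$. As $K$ is arbitrary,

$$S_{n\lfloor N/n\rfloor}=\mu N/n+o_P(u).$$

Given $N$, the completed replications are exchangeable. Thus $S_N-S_{n\lfloor N/n\rfloor}$ has the same law as $S_{N-n\lfloor N/n\rfloor}$, whose modulus is at most $\max_{j\le n}|S_j|$. For $0<y<1$, (2) and (15) give

$$P(|S_n|>yu)\le n/u+q_n/y^2\to0.$$

By (9), the maximum is therefore $o_P(u)$. We conclude that $\bar Z_N=\mu/n+o_P(1)$. Since $\mu/n$ is deterministic, $\Xi$ is degenerate. This contradiction proves (14).

*Step 2: comparison with a fixed sample size.* Assume (14), and now let $n=\lfloor u\rfloor$. We show that if either $\bar Z_N$ or $\bar Z_n$ is bounded in probability, then

$$\bar Z_N-\bar Z_n\Rightarrow0.\tag{16}$$

By (14), $E\min(\tau,c)^2=2\int_0^cyP(\tau>y)\,dy=o(cr(c))$. Chebyshev's inequality gives $c^{-1}\sum_{i\le tu}\min(\tau_i,c)\Rightarrow t$ for each $t>0$. Hence $N/u\Rightarrow1$.

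Let $\chi(y)=\max(-1,\min(y,1))$ and

$$D(b)=uE\big(\chi(Z_1/b)^2\big)+u|E\chi(Z_1/b)|.$$

This function is continuous and tends to zero as $b\to\infty$. Let $b=b(c)$ be the smallest number $b\ge u$ with $D(b)\le1$. Then $D(b)=1$ whenever $b>u$.

Consider at most $\eta u$ consecutive summands. The probability that one of them exceeds $b$ in modulus is at most $\eta$. The partial sums of the corresponding $\chi(Z_i/b)$ have means at most $\eta$ in modulus, and variances at most $\eta$. Kolmogorov's inequality and $N/u\Rightarrow1$ thus give, as in Anscombe's argument [1],

$$(S_N-S_n)/b\Rightarrow0.\tag{17}$$

Suppose that $b/u\to\infty$ along a subsequence. Then our boundedness assumption and (17) give $S_n/b\Rightarrow0$. The summands $Z_i/b$ are uniformly negligible, because $D(b)\le1$. The degenerate convergence criterion [16] now states that

$$nP(|Z_1|>b),\qquad nE(Z_1/b;|Z_1|\le b),\qquad n\mathrm{Var}\big(Z_1I(|Z_1|\le b)/b\big)$$

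all tend to zero. Thus $D(b)\to0$, contradicting $D(b)=1$. Therefore $b=O(u)$, and (16) follows from (17).

*Step 3: conclusion.* Clearly (i) implies (ii). Assume (ii). Step 1 shows that $r$ is slowly varying. By Lemma 1, for every large integer $n$ there is a budget $c_n$ with $u(c_n)=n$, and $c_n\to\infty$. Step 2 gives $a(c_n)(\bar X_n-z)\Rightarrow\Xi$. Hence $\Xi$ is normal and $\ell$ is slowly varying, which proves (iii).

Under (iii), (12) and Step 2 give (i) with $a=u/d(u)$. The sums $\sum_{i\le n}Y_i^2$ increase with $n$, and $N/u\Rightarrow1$. So (12) also gives $\sum_{i\le N}Y_i^2/d(u)^2\Rightarrow1$. Since $N\bar Y_N^2/d(u)^2\Rightarrow0$, it follows that $N\hat\sigma(c)^2/d(u)^2\Rightarrow1$. This proves (13). □

*Remark 2* The sufficiency of (iii) rests on standard random time change arguments; the main point is its necessity. Condition (iii) includes the hypotheses of (1) and of Theorem 1 of [20]. The finite variance in (ii) cannot be replaced by a finite moment of any order below two. Indeed, the limit in Theorem 2 of [20] has all such moments, by (2), although $r$ is not slowly varying there.

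## 3 Applications to Debiased MLMC

Let $z=E(W)$, and let $W_1,W_2,\ldots$ be approximations to $W$, all in $L^2$. Put $W_0=0$ and $\Delta_i=W_i-W_{i-1}$. Let $M$ be a positive integer-valued random variable with unbounded support, independent of $W$ and the $W_n$. The coupled-sum estimator of [19] and its cost are

$$X=\sum_{i=1}^M\frac{\Delta_i}{P(M\ge i)},\qquad\tau=2^M.$$

No delay is added to $\tau$. We assume that the approximations have an exact strong order $\beta/2$.

**A2.** There exist $\beta\in(0,1]$ and $0<k\le K<\infty$ such that, for all large $n$,

$$k2^{-\beta n/2}\le\|W_n-W\|_1\le\|W_n-W\|_2\le K2^{-\beta n/2}.$$

For the Euler scheme with step $2^{-n}$ and Lipschitz coefficients and payoff, the upper bound with $\beta=1$ is standard, and it holds in every $L^q$ with $q<\infty$. The lower bound says that this order is exact.

Under A2 we have $\sum_i\|\Delta_i\|_1<\infty$, so $X$ is integrable and $E(X)=z$. Set

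$$\varepsilon_\beta(c)=\begin{cases}c^{-\beta/2},&\beta<1,\\ c^{-1/2}\log c,&\beta=1.\end{cases}$$

**Theorem 4** *Assume A2.*

*(a) There is no distribution of $M$ for which $\bar X_{N(c)}-z=o_P(\varepsilon_\beta(c))$. If $\mathrm{Var}(X)<\infty$, then the error is not even $O_P(\varepsilon_\beta(c))$.*

*(b) Let $P(M\ge n)=2^{-\theta(n-1)}$, where either $\beta<\theta<1$ or $\beta=\theta=1$. Then $e(c)=O(\varepsilon_\beta(c))$.*

*(c) If $\beta=\theta=1$ in (b), and $\sup_n2^{n/2}\|\Delta_n\|_q<\infty$ for some $q>2$, then (13) holds and $\hat\sigma(c)/\sqrt{N(c)}=O_P(c^{-1/2}\log c)$.*

*Proof* For (a), put $F_m=P(M\ge m)$, $p_m=P(M=m)$ and $h_m=p_m/F_m<1$. Define

$$J_m=I(M>m)-(1-h_m)I(M\ge m),\qquad g_m=\mathrm{sign}(W-W_m)J_m.$$

Then $|J_m|\le1$, $E(J_m)=0$ and $E(J_m^2)=p_m(1-h_m)$. The $J_m$ are orthogonal, and hence so are the $g_m$. Also, $E(J_m;M\ge i)$ equals $0$ for $i\le m$ and $h_mF_i$ for $i>m$. It follows that

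$$E(Yg_m)=h_m\|W-W_m\|_1.\tag{18}$$

In particular, $X$ is nondegenerate.

Write $\varepsilon=\varepsilon_\beta$, and suppose that the error is $O_P(\varepsilon(c))$, since otherwise there is nothing to prove. Theorem 2 and (4) give

$$u(c)^{-1/2}=O(\varepsilon(c)).\tag{19}$$

As $F_m\le1/u(2^m)$, we deduce that $F_m\le2^{-\beta m/2}$ for large $m$.

Along a sequence of budgets $c\to\infty$, we construct variables $g$ and integers $m_c\to\infty$ such that

$$|g|\le I(M\ge m_c),\qquad E(g^2)\le1/u(c),\qquad E(Yg)\ge k'\varepsilon(c),\tag{20}$$

where $k'>0$ is fixed.

If $\beta<1$, the bound on $F_m$ forces $h_m\ge1-2^{-\beta/4}$ for infinitely many $m$. For these $m$, take $c=2^m$, $m_c=m$ and $g=g_m$. Then (20) follows from (18) and A2.

If $\beta=1$, take $c=2^L$. Let $m_c\to\infty$ so slowly that $m_c=o(L)$ and $\log(1/F_{m_c})=o(L)$. Put

$$g=c^{-1/2}\sum_{m_c\le m\le L/2}2^{m/2}\lambda_mg_m,\qquad\lambda_m=\min\big(L,(1-h_m)^{-1/2}\big).$$

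Then $|g|\le CL2^{-L/4}\le1$ for large $L$, and $g$ vanishes on $\{M<m_c\}$. By orthogonality,

$$E(g^2)\le c^{-1}\sum_{m\le L}2^mp_m\le1/u(c).$$

Moreover, $E(Yg)\ge kc^{-1/2}\sum_mh_m\lambda_m$ by (18). If some $\lambda_m$ equals $L$, then the corresponding term is at least $L/2$. Otherwise, the inequality $h/\sqrt{1-h}\ge-\log(1-h)$ gives

$$\sum_mh_m\lambda_m\ge\log\frac{F_{m_c}}{F_{\lfloor L/2\rfloor+1}}\ge\frac L4\log2-o(L).$$

This establishes (20).

By (5) and (20), $\Psi_{u(c)}(Y)\ge k'\varepsilon(c)$ along the sequence. Theorem 2 then shows that the error is not $o_P(\varepsilon(c))$. If the variance were finite, (19) and (20) would also give

$$E(Yg)\le E(Y^2;M\ge m_c)^{1/2}\,u(c)^{-1/2}=o(\varepsilon(c)),$$

contradicting (20). This proves (a).

For (b), let $L=\lfloor\log_2c\rfloor$ and $X^{[L]}=\sum_{i\le\min(M,L)}\Delta_i/F_i$. We have $\|X-X^{[L]}\|_1=O(2^{-\beta L/2})$ and

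$$\|X^{[L]}\|_2^2\le2\sum_{i\le j\le L}\frac{\|\Delta_i\|_2\|\Delta_j\|_2}{F_i}=O\Big(\sum_{i\le L}2^{(\theta-\beta)i}\Big).$$

Direct summation gives $u(c)\asymp c^\theta$ if $\theta<1$, and $r(c)\sim\log_2c$ if $\theta=1$. The decomposition $Y=(X^{[L]}-z)+(X-X^{[L]})$ thus shows that $\Psi_{u(c)}(Y)=O(\varepsilon_\beta(c))$ in both cases. Theorem 2 now applies.

For (c), Minkowski's inequality gives $\|X^{[n]}\|_q=O(2^{n(1/2-1/q)})$. Hence

$$P(|X|>x)\le2^{-n}+O(2^{n(q/2-1)}x^{-q}).$$

Choosing $2^n\asymp x^2$, we get $P(|Y|>x)=O(x^{-2})$. Thus $\ell(2x)-\ell(x)$ is bounded. By (a) and (b), $\ell(x)\to\infty$, so the monotone function $\ell$ is slowly varying. So is $r$, and Theorem 3 yields (13).

The proof of that theorem also shows that $\hat\sigma(c)/\sqrt{N(c)}$ is asymptotic in probability to $d(u)/u$. By (b) and the CLT, $d(u)/u=O(\varepsilon_1(c))$. □

In the setting of (c), the ordinary interval

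$$\Big[\bar X_{N(c)}-1.645\,\frac{\hat\sigma(c)}{\sqrt{N(c)}},\ \bar X_{N(c)}+1.645\,\frac{\hat\sigma(c)}{\sqrt{N(c)}}\Big]$$

has asymptotic coverage 90%, although $E(\tau)$ and $\mathrm{Var}(X)$ are both infinite. A mean absolute error of $\varepsilon$ requires a budget of $O(\varepsilon^{-2}\log^2(1/\varepsilon))$. This is the order of Giles's bound [8] for biased MLMC with the Euler scheme. The bound in [20] has an additional factor $(\log\log(1/\varepsilon))^\delta$ with $\delta>1$, and part (a) shows that some loss is unavoidable as long as the variance is kept finite.

When $\beta<\theta<1$, the function $r$ is not slowly varying. Theorem 3 then rules out a normal limit under deterministic scaling, and we make no claim about confidence intervals in that case.

## 4 An Example with Dependent Tails

Theorem 2 shows that dependence between $X$ and $\tau$ does not affect which regularly varying rates are attained. It can, however, affect the limit law.

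Let $0<\alpha<1<\rho<2$, and let $P(\tau>x)=x^{-\alpha}$ for $x\ge1$. Put $X=\pm\tau^{\alpha/\rho}$, with an independent fair sign. Then $z=0$ and $P(|X|>x)=x^{-\rho}$ for $x\ge1$, so the hypotheses of Theorem 3(b) of [20] hold. That statement asserts that $c^{\alpha(1-1/\rho)}\bar X_{N(c)}$ converges to a $\rho$-stable variable multiplied by an independent positive factor. Such a limit has an infinite moment of every order $q>\rho$.

Fix $q\in(\rho,2)$. Conditioning on the costs and then using exchangeability, we obtain

$$E|\bar X_N|^q\le E\Big(N^{-q}\sum_{i\le N}|X_i|^q;N\ge1\Big)=E(|X_1|^qN^{1-q};\tau_1\le c).$$

Given $\tau_1=t\le c$, the variable $N$ has the law of $N(c-t)+1$. By (2),

$$E\big((N(s)+1)^{1-q}\big)\le u(s)^{1-q}/(2-q),$$

and here $u(s)\ge(1-\alpha)s^\alpha$. Therefore

$$E|\bar X_N|^q=O\Big(\int_0^ct^{q\alpha/\rho-\alpha-1}(c-t)^{\alpha(1-q)}\,dt\Big)=O\big(c^{-q\alpha(1-1/\rho)}\big).$$

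The integral converges because $q>\rho$ and $\alpha(q-1)<1$. By Fatou's lemma, every weak limit of $c^{\alpha(1-1/\rho)}\bar X_{N(c)}$ has a finite $q$th moment. The asserted limit is thus impossible.

The reason is that a very large output cannot be completed within the budget. Limit laws under this kind of coupling belong to the theory of coupled continuous time random walks [3].

The rate stated in [20] is nevertheless correct. If $P(|Y|>x)\asymp x^{-\rho}$, then truncation at level $t^{1/\rho}$ and (5) give $\Psi_t(Y)\asymp t^{1/\rho-1}$. If also $P(\tau>x)\asymp x^{-\alpha}$, then $u(c)\asymp c^\alpha$. By Theorem 2, the error is then $O_P(c^{-\alpha(1-1/\rho)})$ and not $o_P(c^{-\alpha(1-1/\rho)})$, whatever the dependence between $X$ and $\tau$.
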